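# The cost of ruling out negative curvature while solving Newton's equation

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton–Krylov methods often take a negative curvature direction from the recurrence that solves Newton's equation, at no cost in Hessian-vector products. We study how far this economy is compatible with a guarantee. We consider all randomized methods which access a symmetric $n\times n$ matrix of norm at most one through products, and which miss an existing negative curvature with probability at most $\delta\le 1/10$. We count the products they need to reach a relative residual $\eta\le n^{-1/2}$ when the spectrum lies in a known interval $[1/\kappa,1]$, $\kappa\ge2$. If $n$ exceeds a fixed power of $\kappa\ln(n/(\eta\delta))$, the optimal count in exact arithmetic is
$$\frac{\ln(1/\eta)+\ln(1/\delta)+\frac14\ln n}{\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}+O\Big(\sqrt\kappa\,\big(\ln\kappa+\ln\ln\tfrac n{\eta\delta}\big)\Big).$$

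Thus in high dimension the guarantee is not free. Yet it is cheaper than a separate curvature test, for which the optimal coefficient of $\ln n$ is $\frac12$. We extend the lower bound to methods which may ignore eigenvalues in $[-\lambda,0)$, and we show that two short recurrences attain it for every $\lambda\in[0,1)$ when $\eta,\delta\le n^{-1/2}$.

**Keywords** Negative curvature directions · Truncated Newton methods · Large scale optimization · Matrix-vector complexity · Lower bounds

## 1 Introduction

This paper concerns the work that a truncated Newton method must spend in order not to overlook negative curvature. At an iterate $x_j$, such a method computes an approximate solution $s^j$ of $As=b$, where $A=\nabla^2f(x_j)$ and $b=-\nabla f(x_j)$. To reach second order critical points it also computes a bounded direction $d^j$. Following [13], this direction should have negative curvature whenever $A$ has a negative eigenvalue, and
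$$(d^j)^T\nabla^2f(x_j)d^j\to0\quad\text{should imply}\quad\min\{0,\lambda^{\min}(\nabla^2f(x_j))\}\to0.\tag{1.1}$$

In [12] and [8] both directions come from one Krylov subspace, whose basis is stored or regenerated. Fasano and Roma [7] avoid the storage and the second run by means of a planar Conjugate Gradient (CG) method, so that $d^j$ requires no additional product with $A$. Their analysis assumes that the recurrence performs $n$ steps, whereas their implementation stops much earlier. A truncated run may then fail to see a negative eigenvalue. Negative curvature is also obtained as a by-product of SYMMBK in [6] and of MINRES in [11], and in [19] its detection enters the analysis as a hypothesis.

Guarantees for truncated runs rely on randomization. In [16] a separate Lanczos or CG run from a random vector is used, and its length is governed by the quantity $\ln(\sqrt n/\delta)$ of [10], where $\delta$ is the failure probability. Randomness can also be put into the linear solver, by perturbing the right hand side or enlarging the Krylov subspace [3], or by choosing a random initial point [5].

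Lower bounds are known for linear systems [14, 17] and for extreme eigenvectors [1, 18]. They concern one task at a time, so they cannot tell whether the two tasks can share their products. The reduction of adaptive methods to block Krylov methods in [4] does not settle this either, since it grants a long Krylov sequence to several starting vectors at once.

Here we determine how far the $n$ steps of [7] can be reduced, by any method, in the situation met near a nondegenerate minimizer. The Hessian is positive definite, but the method does not know this and must not miss negative curvature. For large $n$ and residuals below $n^{-1/2}$, the optimal cost is neither the larger of the two separate costs nor their sum. The surcharge over the linear solver is governed by $\ln(n^{1/4}/\delta)$. We also describe how the surcharge disappears when small negative eigenvalues may be ignored. To our knowledge, the joint lower bound and the methods attaining the exponent $1/4$ are new.

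In Sect. 2 we state the problem and the main theorem. Sect. 3 gives the two methods, and Sect. 4 proves the lower bound. Sect. 5 lists what remains open.

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda^{\min}(A)$ for the smallest eigenvalue of $A$. Arithmetic is exact throughout.

## 2 The cost of a pair of directions

Fix the dimension $n$ and the parameters
$$\gamma=1/\kappa\in(0,1/2],\qquad\lambda\in[0,1),\qquad\eta\in(0,1],\qquad\delta\in(0,1/10].$$
A *method* receives these parameters and a vector $b\ne0$. It may ask for products $Av$, where $A$ is an unknown symmetric matrix with $\|A\|\le1$, and it returns a pair $(s,d)$, possibly with $d=0$. Its queries and its output are arbitrary measurable functions of $b$, of the previous answers and of its own random choices. Storage and all other operations are free.

**Condition C** For every $b$ and every $A$ with $\lambda^{\min}(A)<-\lambda$, the method returns $d$ with $d^TAd<0$ with probability at least $1-\delta$.

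**Condition N($t$)** For every $b$ and every $A$ with spectrum in $[\gamma,1]$, with probability at least $1/2$ the method stops after at most $t$ products and $\|As-b\|\le\eta\|b\|$.

Condition C limits neither the number of products nor the quality of $d$. Hence our lower bound also applies under any stronger requirement on $d$. Let $t_{\rm opt}$ be the least $t$ for which some method satisfies both conditions.

The map
$$x(\zeta)=\frac{1+\gamma}2-\frac{1-\gamma}4\,(\zeta+\zeta^{-1})$$
sends the unit circle onto $[\gamma,1]$. Let $\rho_\lambda>1$ solve $x(\rho_\lambda)=-\lambda$. In particular $\rho_0=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. We have $\ln\rho_\lambda=\operatorname{arccosh}\big(1+2(\gamma+\lambda)/(1-\gamma)\big)$, and arccosh is concave, so
$$2/\sqrt\kappa\le\ln\rho_0\le\ln\rho_\lambda\le(1+\kappa\lambda)\ln\rho_0,\qquad\rho_0\le6,\qquad\rho_\lambda\le14.\tag{2.1}$$
Finally, define
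$$\mu=\min\left\{\frac1{\sqrt n},\ \max\Big\{\frac\eta{n^{1/4}},\frac{\sqrt{\eta\lambda}}{n^{1/4}},\frac\lambda{\sqrt n}\Big\}\right\},\qquad t_*=\max\left\{1,\frac{\ln(1/\eta)}{\ln\rho_0},\frac{\ln(1/(\delta\mu))}{\ln\rho_\lambda}\right\}.\tag{2.2}$$

**Theorem 2.1** *There is an absolute constant $C$ such that the following statements hold.*

(i) *If $n\ge(\kappa t_*)^C$, then $t_{\rm opt}\ge t_*-C\sqrt\kappa\ln(\kappa t_*)$.*

(ii) *We have $t_{\rm opt}\le t_*+C\sqrt\kappa\ln(\kappa t_*)$ in each of these cases:*

- *$\eta\le n^{-1/2}$ and $\lambda\notin(\eta,\eta\sqrt n)$;*
- *$\eta\le n^{-1/2}$ and $\delta\le n^{-1/2}$;*
- *$\eta=1$.*

Note that $t_*=O(\sqrt\kappa\ln(n/(\eta\delta)))$. If $\kappa$ and $\ln(1/(\eta\delta))$ are $n^{o(1)}$, then the hypothesis of (i) holds for large $n$, and the remainders are negligible compared with $\sqrt\kappa\ln n$.

For $\eta=1$ one may return $s=0$. This is the curvature test alone, and the theorem shows that the quantity $\ln(\sqrt n/\delta)$ is optimal for it. For $\eta\le n^{-1/2}$ there are three regimes, shown in Table 1.

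**Table 1** The curvature term in (2.2) for $\eta\le n^{-1/2}$

| Tolerance $\lambda$ | $\ln(1/(\delta\mu))$ |
|---|---|
| $0\le\lambda\le\eta$ | $\ln\frac1\delta+\frac14\ln n+\ln\frac1\eta$ |
| $\eta\le\lambda\le\eta\sqrt n$ | $\ln\frac1\delta+\frac14\ln n+\frac12\ln\frac1\eta+\frac12\ln\frac1\lambda$ |
| $\lambda\ge\eta\sqrt n$ | $\ln\frac1\delta+\frac12\ln n+\ln\frac1\lambda$ |

The first row with $\lambda=0$ gives the formula in the abstract. At the other end, if $\lambda\ge\eta\sqrt n/\delta$, then $t_*$ is just the cost of solving the linear system.

## 3 Iterative solution of Newton's equation with a curvature test

Let $p_k$ be the Chebyshev polynomial of $[\gamma,1]$, that is, $p_k(x(\zeta))=(\zeta^k+\zeta^{-k})/2$. Then
$$|p_k|\le1\ \text{ on }[\gamma,1],\qquad p_k(x)\ge\rho_\lambda^k/2\ \text{ for }x\le-\lambda.\tag{3.1}$$
Put $\bar p_k=p_k/p_k(0)$ and $\psi_k(x)=(1-\bar p_k(x))/x$. The polynomial $\psi_k$ has degree $k-1$, and $|\psi_k|\le2\kappa$ on $[\gamma,1]$. The vector $\psi_k(A)c$ is the usual Chebyshev iterate for $As=c$.

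The two methods are given in Table 2. Up to their tests, they use three-term recurrences, a fixed number of vectors and no second run. Algorithm FR uses $t$ products and Algorithm RG uses $t+1$.

**Table 2** Two methods, for $\|b\|=1$, $\eta\le n^{-1/2}$ and an integer $t$ with $\rho_0^t\ge8/\eta$

> Draw $g\sim N(0,I/n)$.
>
> **Algorithm FR** (filtered right hand side)
>
> *Step 1.* Set $k=\lceil\ln(8/\eta)/\ln\rho_0\rceil$, $w=p_{t-k}(A)g$ and $c=b+\frac\eta4w$.
>
> *Step 2.* Compute $s=\psi_k(A)c$ and $v=c-As$.
>
> *Test.* Pass if $\|b-As\|\le\eta$ and $p_k(0)\,|w^Tv|\le3/\sqrt n$.
>
> **Algorithm RG** (random initial guess)
>
> *Step 1.* Set $s_0=\frac\eta4p_t(0)\,g$.
>
> *Step 2.* Compute $s=s_0+\psi_t(A)(b-As_0)$ and $v=b-As$.
>
> *Test.* Pass if $\|v\|\le\eta$ and $|s^Tv|\le2\kappa/p_t(0)+2\eta/\sqrt n$.
>
> **Final step** (both algorithms). If the test is passed, return $(s,0)$. Otherwise call any procedure which surely finds an existing negative curvature direction, for instance one that recovers $A$ with $n$ products.

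Random right hand sides and random initial points are used in [3] and [5], respectively. The gain of a factor $n^{1/4}$ comes from the inner product tests. In $w^Tv$ and $s^Tv$, the term coupling $b$ with $g$ is smaller by a factor $\sqrt n$ than the Cauchy–Schwarz inequality suggests. A negative eigenvalue can therefore show up in these numbers before it shows up in the norms of the vectors.

**Proposition 3.1** *If the spectrum of $A$ lies in $[\gamma,1]$, each algorithm passes its test with probability at least $1/2$. If $\lambda^{\min}(A)<-\lambda$, the probability of passing is at most*
$$\frac{140\,n^{1/4}}{\eta\,\rho_0^t}\qquad\text{for FR},\tag{3.2}$$
$$\frac{7\sqrt n}{\lambda\,\rho_\lambda^t}\qquad\text{for RG, if }\lambda>0,\tag{3.3}$$
$$\frac{28\sqrt\kappa\;n^{1/4}}{\sqrt{\eta\lambda}\;\rho_\lambda^t}\qquad\text{for RG, if }\lambda>0\text{ and }p_t(0)\ge\sqrt n/\eta.\tag{3.4}$$

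*Proof* In FR we have $8/\eta\le\rho_0^k\le48/\eta$, $p_k(0)\ge4/\eta$, $v=\bar p_k(A)c$ and
$$p_k(0)\,w^Tv=g^T(p_{t-k}p_k)(A)\,b+\tfrac\eta4\,g^T(p_{t-k}^2p_k)(A)\,g.\tag{3.5}$$
In RG we have $p_t(0)\ge4/\eta$, $s=\psi_t(A)b+\frac\eta4p_t(A)g$ and $v=\bar p_t(A)b-\frac\eta4Ap_t(A)g$. Hence
$$s^Tv=b^T(\psi_t\bar p_t)(A)\,b+\tfrac\eta4\,g^T\big(p_t(2\bar p_t-1)\big)(A)\,b-\tfrac{\eta^2}{16}\,g^TA\,p_t^2(A)\,g.\tag{3.6}$$

Let the spectrum lie in $[\gamma,1]$. For any fixed vector $y$, Markov's inequality shows that $\|g\|\le2$ and $|g^Ty|\le2\|y\|/\sqrt n$ hold together with probability at least $1/2$. Take for $y$ the vector in the term of (3.5) or (3.6) that is linear in $g$, and consider this event.

In FR we get $\|b-As\|\le\|v\|+\frac\eta4\|w\|\le\frac38\eta+\frac12\eta$, and (3.5) has modulus at most $2/\sqrt n+\eta\le3/\sqrt n$. In RG we get $\|v\|\le\frac34\eta$, and the three terms of (3.6) are bounded by $2\kappa/p_t(0)$, $\eta/\sqrt n$ and $\eta^2/4$. So the test is passed in both cases.

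Now let $u$ be a unit eigenvector of $A$ with eigenvalue below $-\lambda$. Write $g=zu/\sqrt n+g'$ with $g'\perp u$, and condition on $g'$. The scalar $z$ is standard Gaussian. Completing the square shows that the set $\{z:|az^2+a_1z+a_0|\le\theta\}$ has length at most $2\sqrt{2\theta/|a|}$. Its probability is therefore at most $2\sqrt{\theta/|a|}$.

By (3.1), the coefficient of $z^2$ in (3.5) is at least $\eta\rho_0^{2t-k}/(32n)\ge\eta^2\rho_0^{2t}/(1536n)$. With $\theta=3/\sqrt n$ this gives (3.2).

The coefficient of $z^2$ in (3.6) is at least $\eta^2\lambda\rho_\lambda^{2t}/(64n)$. If $p_t(0)\ge\sqrt n/\eta$, the threshold of the test is at most $3\kappa\eta/\sqrt n$, which gives (3.4).

Finally, in RG the number $u^Tv$ is affine in $z$, with slope at least $\eta\lambda\rho_\lambda^t/(8\sqrt n)$. Passing requires $|u^Tv|\le\eta$, which gives (3.3). □

*Proof of Theorem 2.1(ii)* Normalize $b$, and let $t=\lceil t_*+1+\ln(140\kappa t_*)/\ln\rho_0\rceil$. By (2.1), $t+1$ satisfies the claimed bound. Moreover
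$$\rho_0^t\ge140/\eta,\qquad\rho_\lambda^t\ge140\kappa t_*/(\delta\mu).$$

If $\eta=1$, then $\mu=n^{-1/2}$. Take $s=0$, use the test $\|p_t(A)g\|\le2$, and apply the Final step. For a spectrum in $[\gamma,1]$ the test is passed with probability at least $3/4$. For $\lambda^{\min}(A)<-\lambda$ it is passed with probability at most $4\sqrt n/\rho_\lambda^t\le\delta$.

Let now $\eta\le n^{-1/2}$. If $\lambda\ge\eta\sqrt n$ or $\kappa t_*\lambda\ge1$, then $\mu\le\kappa t_*\lambda/\sqrt n$, and (3.3) is at most $\delta$.

Otherwise (2.1) gives $\rho_\lambda^{t_*}\le\rho_0^{t_*+1}$, whence $\rho_0^t\ge140\kappa/(\delta\mu)$. If $\lambda\le\eta$, then $\mu=\eta n^{-1/4}$, and (3.2) is at most $\delta$. In the remaining case $\eta<\lambda<\eta\sqrt n$ and $\delta\le n^{-1/2}$. Then $\mu=\sqrt{\eta\lambda}\,n^{-1/4}\le\eta$, so $p_t(0)\ge\rho_0^t/2\ge\sqrt n/\eta$, and (3.4) is at most $\delta$. □

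The asymptotic requirement (1.1) is cheaper than Condition C with $\lambda=0$. Suppose that the Hessians have norm at most one, and run RG at iteration $j$ with a new $g$, a tolerance $\eta_j\le n^{-1/2}$ and the least admissible $t$. By (3.3), the probability of passing although $\lambda^{\min}<-\sqrt{\eta_j}$ is at most $\sqrt{n\eta_j}$. If $\sum_j\sqrt{\eta_j}<\infty$, then almost surely this happens only finitely often. Hence (1.1) holds almost surely, provided that the Final step returns a unit leftmost eigenvector whenever it finds a negative eigenvalue.

## 4 A lower bound for all methods

Throughout this section we set
$$m=t+2,\qquad q=2m+1,\qquad M=\kappa m\ge4.$$
We write $a\lesssim a'$, or $a'\gtrsim a$, if $a\le M^ca'$ for an absolute constant $c$.

**Theorem 4.1** *There is an absolute constant $C_1$ such that, if a method satisfies Conditions C and N($t$) and $n\ge M^{C_1}$, then*
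$$\rho_0^t\gtrsim\frac1\eta,\qquad\rho_\lambda^t\gtrsim\frac1{\delta\mu}.\tag{4.1}$$

This implies Theorem 2.1(i). Indeed, we may assume $t=t_{\rm opt}\le t_*$. Then $M\le3\kappa t_*\le(\kappa t_*)^3$, and it suffices to take logarithms in (4.1) and use (2.1).

We first replace the method by a recurrence on vector polynomials. Next we show that a recurrence which solves the linear system has little power left to amplify directions orthogonal to $b$. We then hide a negative eigenvalue in such a direction.

### 4.1 Reduction to polynomial recurrences

We consider real polynomials $f=(f_0,\dots,f_m)^T$ with values in $\mathbb R^{m+1}$, whose coordinate vectors are $e_0,\dots,e_m$. A symmetric $n\times n$ matrix $D$ and vectors $g_0,\dots,g_m\in\mathbb R^n$ define
$$f[D]=\sum_{a=0}^mf_a(D)g_a,\qquad\langle f,h\rangle=f[D]^Th[D].\tag{4.2}$$

A *recurrence* acts on a symmetric bilinear form $\langle\cdot,\cdot\rangle$. It starts from the space $V_0$ of constant polynomials and builds
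$$V_j=V_{j-1}+\operatorname{span}\{xf^{(j)}\},\qquad f^{(j)}\in V_{j-1},\qquad j=1,\dots,m.\tag{4.3}$$
The choice of $f^{(j)}$ depends only on the restriction of the form to $V_{j-1}$ and on independent random choices. After reading the form on $V_m$, the recurrence *accepts* or *rejects*.

The next lemma uses rotational invariance, as does the reduction in [4], but it keeps track of every single product.

**Lemma 4.2** *Let $n>2m+1$, and let a method satisfy Conditions C and N($t$). Then there is a recurrence with the following properties.*

(i) *It accepts only if $V_m$ contains a polynomial $r$ with $r(0)=e_0$ and $\langle r,r\rangle\le\eta^2\langle e_0,e_0\rangle$.*

(ii) *Let $D$ and $g_0\ne0$ be fixed, and let $g_1,\dots,g_m$ be independent standard Gaussian vectors. On the form (4.2), the recurrence accepts with probability at least $1/2$ if the spectrum of $D$ lies in $[\gamma,1]$. It accepts with probability at most $\delta$ if $\|D\|\le1$ and $\lambda^{\min}(D)<-\lambda$.*

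*Proof* Let $b$ be $\|g_0\|$ times a fixed unit vector, and let $U$ be uniformly distributed among the orthogonal matrices with $Ub=g_0$. Run the method on $A=U^TDU$ and $b$. If it asks for more than $t$ products, reject. Otherwise append the queries $s$ and $d$, and accept if and only if $\|As-b\|\le\eta\|b\|$ and $d^TAd\ge0$. Adding zero queries, we may assume that there are exactly $m$ products. The probabilities in (ii) follow from the two conditions.

It remains to realize this experiment as a recurrence. We reveal $U$ only on the span $\mathcal E$ of $b$, the queries and the answers. Given what has been revealed, $U$ is uniform among the orthogonal extensions of $U|_{\mathcal E}$. We maintain the property that, after $j$ products, for each $v\in\mathcal E$ we know some $f\in V_j$ with $Uv=f[D]$.

Let $v$ be the $j$th query. If $v\notin\mathcal E$, let $v'$ be its normalized component orthogonal to $\mathcal E$. Then $Uv'$ is uniform on the unit sphere of $(U\mathcal E)^\perp$. We realize it as the normalized projection of $g_j$, which has not been used so far, on that subspace, and we add $v'$ to $\mathcal E$. Now $Uv=f^{(j)}[D]$ for some $f^{(j)}\in V_{j-1}$, which is computed from inner products on $V_{j-1}$.

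Next, $UAv=(xf^{(j)})[D]$. Inner products on $V_j$ give the component of this vector in $U\mathcal E$ and the length of its orthogonal component. If that length is nonzero, the preimage under $U$ of the normalized orthogonal component is uniform on the unit sphere of $\mathcal E^\perp$. We draw it with an independent random choice. This determines the answer $Av$ and maintains the property.

If $Us=f[D]$, then $U(b-As)=r[D]$ with $r=e_0-xf\in V_m$. The number $d^TAd$ is also a value of the form on $V_m$. So the decision is a function of the data read, and (i) holds. On a form for which one of these steps is impossible, the recurrence chooses zero polynomials from then on and rejects. □

### 4.2 A factorization of the generated polynomials

In this subsection $V_0\subset\dots\subset V_m$ is any fixed chain (4.3). The factors in the next lemma are elementary Blaschke–Potapov factors [15].

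**Lemma 4.3** *There are real orthogonal projectors $\Gamma_1,\dots,\Gamma_m$ of rank at most one such that, with*
$$\Theta(\zeta)=(I-\Gamma_1+\zeta\Gamma_1)\cdots(I-\Gamma_m+\zeta\Gamma_m),$$
*the function $\tilde f(\zeta)=\Theta(\zeta)^{-1}f(x(\zeta))$ is a polynomial in $1/\zeta$ for every $f\in V_m$.*

*Proof* We prove the claim for $V_j$ and the product $\Theta_j$ of the first $j$ factors. It is trivial for $j=0$. Suppose that it holds for $j-1$, and let $\Gamma_j$ project on the span of the constant term of $\Theta_{j-1}^{-1}f^{(j)}(x(\zeta))$. We have
$$\Theta_j^{-1}=(I-\Gamma_j+\zeta^{-1}\Gamma_j)\,\Theta_{j-1}^{-1},$$
so the claim persists on $V_{j-1}$. Moreover $\Theta_j^{-1}f^{(j)}(x(\zeta))$ has no constant term. Hence it is still a polynomial in $1/\zeta$ after multiplication by $x(\zeta)$. □

For a scalar, vector or matrix polynomial, let $\|\cdot\|_\infty$ be its maximum norm on $[\gamma,1]$. Put
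$$\mathcal P=\operatorname{span}\{fh^T+hf^T:\ f,h\in V_m\}.$$
Each $P\in\mathcal P$ has degree at most $2m$ and satisfies $P(x(\zeta))=\Theta\tilde P\Theta^T$, where $\tilde P$ is a polynomial in $1/\zeta$ of degree at most $4m$. Since $\Theta$ is unitary on the unit circle, the maximum principle and Cauchy's estimates for the coefficients give
$$\|\tilde f(\zeta)\|\le\|f\|_\infty,\qquad\|\tilde P(\zeta)\|\le\|P\|_\infty,\qquad\|\tilde P'(\zeta)\|\le16m^2\|P\|_\infty\qquad(|\zeta|\ge1).\tag{4.4}$$

Because $\Gamma_j$ has rank at most one, the $k$th exterior power of $I-\Gamma_j+\zeta\Gamma_j$ has the form $I-\Gamma+\zeta\Gamma$, with $\Gamma$ an orthogonal projector. Therefore, for every $k$ and every real $\zeta\ge1$,
$$\|\wedge^k\Theta(\zeta)\|\le\zeta^m,\qquad\Big\|\frac d{d\zeta}\wedge^k\Theta(\zeta)\Big\|\le m\zeta^m.\tag{4.5}$$
Recall that the norm of a $k$th exterior power is the product of the $k$ largest singular values. So (4.5) says that all directions share a single amplification factor $\zeta^m$.

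Let $\Theta_\perp$ be $\Theta$ without row $0$, and let $P_\perp$ be $P$ without row and column $0$. Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $\Theta_\perp(\rho_\lambda)$, and define
$$\omega(P)=\min_{c\in\mathbb R}\|\operatorname{tr}P_\perp-c\|_\infty,\qquad\mathcal N(P)=\sqrt n\,\|P\|_\infty+n\,\omega(P).$$
In Sect. 4.3, $\mathcal N(P)$ will measure the random fluctuation of the observation associated with $P$.

**Lemma 4.4** *Suppose that $V_m$ contains $r$ with $r(0)=e_0$ and $\|r\|_\infty\le\sqrt{8q}\,\eta$. Then $\eta\rho_0^m\gtrsim1$ and, for all $1\le k\le m$ and $P\in\mathcal P$,*
$$\sigma_1\cdots\sigma_k\lesssim\sqrt n\,\mu\rho_\lambda^m,\tag{4.6}$$
$$|\operatorname{tr}P_\perp(-\lambda)|\lesssim\|P\|_\infty+\mu^2\rho_\lambda^{2m}\,\mathcal N(P).\tag{4.7}$$

*Proof* We have $e_0=\Theta(\rho_0)\tilde r(\rho_0)$, and $\|\tilde r(\rho_0)\|\le\sqrt{8q}\,\eta$ by (4.4). With (4.5) this gives the first claim.

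Let $v_1,\dots,v_k$ be orthonormal, and evaluate $\Theta$ at $\rho_0$. The volume spanned by $\Theta_\perp v_1,\dots,\Theta_\perp v_k$ equals the volume spanned by $e_0,\Theta v_1,\dots,\Theta v_k$. These vectors are the images under $\Theta$ of $\tilde r(\rho_0),v_1,\dots,v_k$. Hence (4.5) for $k+1$ yields
$$\|\wedge^k\Theta_\perp(\rho_0)\|\le\sqrt{8q}\,\eta\rho_0^m.\tag{4.8}$$
By (2.1), $\rho_\lambda-\rho_0\le\rho_\lambda(\ln\rho_\lambda-\ln\rho_0)\le28\kappa\lambda$. The derivative bound in (4.5) then gives $\sigma_1\cdots\sigma_k\lesssim(\eta+\lambda)\rho_\lambda^m$. Since $\sqrt n\,\mu\ge\max\{\eta,\lambda\}$, we obtain (4.6).

For (4.7) consider
$$\varphi(\zeta)=\operatorname{tr}P_\perp(x(\zeta))=\operatorname{tr}\big(\Theta_\perp\tilde P\,\Theta_\perp^T\big).$$
This is a Laurent polynomial with exponents between $-2m$ and $2m$. Its constant coefficient is bounded by $m\|P\|_\infty$, and the other coefficients are bounded by $\omega(P)$. Thus
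$$|\varphi(\rho_\lambda)|\lesssim\|P\|_\infty+\rho_\lambda^{2m}\omega(P),\qquad|\varphi''|\lesssim\rho_\lambda^{2m}\omega(P)\ \text{ on }[\rho_0,\rho_\lambda].$$
The first estimate proves (4.7) when $\mu=n^{-1/2}$.

Otherwise $\mu$ equals the inner maximum in (2.2). The value $\varphi(\rho_0)$ contains two factors $\Theta_\perp(\rho_0)$, and each term of $\varphi'(\rho_0)$ contains at least one. So (4.4), (4.5) and (4.8) with $k=1$ give
$$|\varphi(\rho_0)|\lesssim\eta^2\rho_0^{2m}\|P\|_\infty,\qquad|\varphi'(\rho_0)|\lesssim\eta\rho_0^{2m}\|P\|_\infty.$$
By Taylor's formula,
$$|\varphi(\rho_\lambda)|\lesssim\rho_\lambda^{2m}\big[(\eta^2+\eta\lambda)\|P\|_\infty+\lambda^2\omega(P)\big].$$
Since $\eta^2+\eta\lambda\le2\sqrt n\,\mu^2$ and $\lambda^2\le n\mu^2$, (4.7) follows. □

The three terms of this Taylor formula are the three regimes of Table 1.

**Proposition 4.5** *Assume the hypothesis of Lemma 4.4. Let $0<\epsilon\le1$ satisfy $\epsilon n^{1/4}\ge2$, and put $y=\epsilon^2/(\mu\rho_\lambda^m)$. There is a set $Z\subset\mathbb R^m$, of standard Gaussian measure at least $\min\{1/2,M^{-c}y\}$, such that*
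$$|z^TP_\perp(-\lambda)z|\le M^c\epsilon^2\,\mathcal N(P)\qquad\text{for all }z\in Z,\ P\in\mathcal P.$$
*Here $c$ is an absolute constant, independent of $\epsilon$.*

*Proof* Write $\Theta_\perp(\rho_\lambda)=\sum_a\sigma_au_av_a^T$ for the singular value decomposition, and put $z_a=u_a^Tz$ and $Q_{ab}=v_a^T\tilde P(\rho_\lambda)v_b$. Then $|Q_{ab}|\le\|P\|_\infty$, and
$$z^TP_\perp(-\lambda)z=\sum_{a,b}z_az_b\sigma_a\sigma_bQ_{ab},\qquad\operatorname{tr}P_\perp(-\lambda)=\sum_a\sigma_a^2Q_{aa}.\tag{4.9}$$
Under the Gaussian measure the $z_a$ are independent and standard. The inequalities $|z_a|\le4\sqrt m$ all hold with probability at least $15/16$. For $\theta\le1$, the inequality $|z_a|\le\theta$ holds with probability at least $2\theta/3$. Let $\beta=\epsilon n^{1/4}$. We distinguish two cases.

*Case $\sigma_2>\beta$.* Let $k\ge2$ be the number of singular values above $\beta$. Define $Z$ by $|z_a|\le\beta/\sigma_a$ for $a\le k$, and $|z_a|\le4\sqrt m$ for $a>k$. Since $2\beta/3\ge1$, (4.6) shows that its measure is at least
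$$\frac{15}{16}\,\frac{(2\beta/3)^k}{\sigma_1\cdots\sigma_k}\gtrsim\frac{\beta^2}{\sqrt n\,\mu\rho_\lambda^m}=y.$$
On $Z$ we have $|z_a|\sigma_a\le4\sqrt m\,\beta$ for every $a$. So the first sum in (4.9) has modulus $\lesssim\beta^2\|P\|_\infty\le\epsilon^2\mathcal N(P)$.

*Case $\sigma_2\le\beta$.* Define $Z$ by $|z_1|\le\min\{1,y\}$, and $|z_a|\le4\sqrt m$ for $a\ge2$. Its measure is at least $\frac12\min\{1,y\}$. In the first sum in (4.9), the terms with $a,b\ge2$ have modulus $\lesssim\beta^2\|P\|_\infty$. By (4.6), the terms with exactly one index equal to $1$ have modulus
$$\lesssim y\,\sigma_1\sigma_2\|P\|_\infty\lesssim\epsilon^2\sqrt n\,\|P\|_\infty.$$
For the remaining term we use the second identity in (4.9), and then (4.7):
$$z_1^2\,|\sigma_1^2Q_{11}|\le z_1^2\big(|\operatorname{tr}P_\perp(-\lambda)|+m\beta^2\|P\|_\infty\big)\lesssim\beta^2\|P\|_\infty+\epsilon^4\mathcal N(P).$$
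Each of these bounds is $\lesssim\epsilon^2\mathcal N(P)$. □

### 4.3 Two random Hessian matrices

The quantities $\mu$ and $\rho_\lambda$ are continuous in $\lambda$, and our constants are absolute. It is therefore enough to prove (4.1) with $\lambda$ replaced by an arbitrary $\lambda'\in(\lambda,1)$. From now on we write $\lambda$ for $\lambda'$. Then the bound $\delta$ of Lemma 4.2 applies whenever $\|D\|\le1$ and $-\lambda$ is an eigenvalue of $D$.

Let $x_1,\dots,x_q\in[\gamma,1]$ be the zeros of $p_q$. For a scalar, vector or matrix polynomial $P=\sum_{k<q}c_kp_k$, discrete orthogonality gives
$$\sum_i\|P(x_i)\|_F^2=q\|c_0\|_F^2+\frac q2\sum_{k\ge1}\|c_k\|_F^2.$$
By the Cauchy–Schwarz inequality,
$$\|P\|_\infty^2\le2\sum_{i=1}^q\|P(x_i)\|_F^2.\tag{4.10}$$

Put $\nu=n/q$, $R=100\sqrt q\,(m+2)$ and $\tau=c_0/(qR^3)$, where $c_0>0$ is a small absolute constant. Draw a standard Gaussian vector $\xi$ in the hyperplane $\sum_i\xi_i=0$ of $\mathbb R^q$. If $\|\xi\|\le4R$, choose by a fixed rule integers $n_i$ with
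$$|n_i-\nu(1+\tau\xi_i)|\le2$$
and with the sum prescribed below. If $\|\xi\|>4R$, use the integers chosen for $\xi=0$. We consider two distributions.

- In the *definite case*, $\sum_in_i=n$ and $D=\operatorname{diag}(x_1I_{n_1},\dots,x_qI_{n_q})$.
- In the *indefinite case*, $\sum_in_i=n-1$ and $D=\operatorname{diag}(x_1I_{n_1},\dots,x_qI_{n_q},-\lambda)$.

In both cases, the entries of $g_0$ in block $i$ are independent $N(0,\nu/n_i)$ variables. In the indefinite case the last entry of $g_0$ is zero, and $z\in\mathbb R^m$ denotes the vector of the last entries of $g_1,\dots,g_m$.

Let $W_i$ be the Gram matrix of the $i$th blocks of $g_0,\dots,g_m$, and define the symmetric matrices $Y_i$ by
$$W_i=\nu I+\nu\tau\xi_i\operatorname{diag}(0,1,\dots,1)+\sqrt{2\nu}\;Y_i.\tag{4.11}$$
We regard $X=(\xi,Y_1,\dots,Y_q)$ as a point of a Euclidean space $\mathcal X$, with $\xi$ in the hyperplane and the Frobenius norm on each $Y_i$. Then $\dim\mathcal X\le10^{-4}R^2$. In the indefinite case, $z$ is standard Gaussian and independent of $X$.

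We need a pointwise form of the known closeness of Wishart and Gaussian matrices [2, 9].

**Lemma 4.6** *Let $c_0$ be small enough and $C_1$ large enough, and let $n\ge M^{C_1}$. In both cases, the density of $X$ on the ball $\|X\|\le4R$ lies between $0.9$ and $1.1$ times the standard Gaussian density of $\mathcal X$.*

*Proof* Condition on $\xi$, with $\|\xi\|\le4R$. The $W_i$ are independent Wishart matrices, with $n_i$ degrees of freedom and mean $B_i=\operatorname{diag}(\nu,n_i,\dots,n_i)$. Write $W_i=B_i^{1/2}(I+E_i)B_i^{1/2}$. The density of $Y_i$ is proportional to
$$\det(I+E_i)^{(n_i-m-2)/2}\exp(-n_i\operatorname{tr}E_i/2).$$

Let $Y=(Y_1,\dots,Y_q)$ satisfy $\|Y\|\le4R$. Since $n_i/\nu=1+O(\tau R+1/\nu)$, (4.11) gives
$$\big\|\sqrt{n_i/2}\,E_i-Y_i\big\|_F=O(\tau R^2+R/\sqrt\nu),\qquad\|E_i\|_F=O(R/\sqrt\nu),$$
with absolute constants. Up to a term independent of $Y_i$, the logarithm of the density is therefore
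$$-\tfrac{n_i}4\|E_i\|_F^2+O\big(n_i\|E_i\|_F^3+m^{3/2}\|E_i\|_F\big)=-\tfrac12\|Y_i\|_F^2+O\big(R^3(\tau+\nu^{-1/2})\big).$$
For suitable $c_0$ and $C_1$, the sum of the $q$ errors is at most $0.01$ in modulus. Hence, on $\|Y\|\le4R$, the ratio of the conditional density of $Y$ to the Gaussian density is constant up to a factor $e^{\pm0.01}$.

Under both laws $\mathbb E\|Y\|^2\le q(m+2)^2$, so both give this ball a mass of at least $1-10^{-4}$. The ratio must then lie in $[0.9,1.1]$. Since $\xi$ is exactly Gaussian, the lemma follows. □

We now express in terms of $X$ what a recurrence observes. For $P=(fh^T+hf^T)/2$, in the definite case,
$$\langle f,h\rangle=\sum_i\operatorname{tr}\big(P(x_i)W_i\big)=\nu\sum_i\operatorname{tr}P(x_i)+a_P\cdot X.\tag{4.12}$$
Here $a_P\in\mathcal X$ depends linearly on $P$. Its $\xi$-components are $\nu\tau(\operatorname{tr}P_\perp(x_i)-\bar c)$, where $\bar c$ is the average of the numbers $\operatorname{tr}P_\perp(x_i)$. Its matrix components are $\sqrt{2\nu}\,P(x_i)$. By (4.10), every symmetric $P$ of degree at most $2m$ satisfies
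$$\|a_P\|^2\ge\nu\|P\|_\infty^2+\tfrac12\nu^2\tau^2\omega(P)^2,\qquad\text{and so}\qquad\|a_P\|\gtrsim\mathcal N(P).\tag{4.13}$$

In the indefinite case the term $z^TP_\perp(-\lambda)z$ is added to (4.12). Let $\ell_1,\dots,\ell_q$ be the Lagrange polynomials of the nodes, and let $\hat z=(0,z^T)^T$. Let $H_z\in\mathcal X$ have zero $\xi$-components and matrix components $\ell_i(-\lambda)\hat z\hat z^T/\sqrt{2\nu}$. Since $\deg P<q$,
$$z^TP_\perp(-\lambda)z=a_P\cdot H_z.\tag{4.14}$$
So the only effect of the negative eigenvalue on the recurrence is to replace $X$ by $X+H_z$ in (4.12).

### 4.4 Proof of Theorem 4.1

Run the recurrence of Lemma 4.2 on the form (4.12), where $X$ is now exactly standard Gaussian in $\mathcal X$. Its *record* consists of its random choices and of all the values it reads. Let $\Pi$ be the orthogonal projector on $\{a_P:P\in\mathcal P\}$, with $\mathcal P$ built from the final space $V_m$.

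The recurrence reads finitely many linear functionals of $X$, each chosen on the basis of the earlier values. By induction on these readings, the record determines $\Pi$ and $\Pi X$, and given the record, $(I-\Pi)X$ is standard Gaussian in $\ker\Pi$.

Call a record *regular* if it is accepting and $\|\Pi X\|\le R$. In the definite case, acceptance has probability at least $1/2$ by Lemma 4.2, and $\|X\|\le R$ has probability at least $0.89$ by Lemma 4.6. By Lemma 4.6 again, the Gaussian run gives a regular record with probability at least $0.39/1.1>0.35$.

Consider a regular record. The form on $V_m$ does not change if $X$ is replaced by $\Pi X$. At that point of $\mathcal X$, the eigenvalues of the matrices (4.11) lie in $[\nu/2,2\nu]$. Lemma 4.2(i) thus provides $r\in V_m$ with $r(0)=e_0$ and $\sum_i\|r(x_i)\|^2\le4q\eta^2$. By (4.10), $\|r\|_\infty\le\sqrt{8q}\,\eta$. So Lemma 4.4 applies, and since $\rho_0^m\le36\rho_0^t$, it gives the first inequality in (4.1).

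Proposition 4.5 applies as well. By (4.13) and (4.14), for $z\in Z$,
$$\|\Pi H_z\|=\sup_{P\in\mathcal P,\ P\ne0}\frac{|z^TP_\perp(-\lambda)z|}{\|a_P\|}\lesssim\epsilon^2.$$
Choose $\epsilon=M^{-c_1}$, with the absolute constant $c_1$ so large that this bound is at most $1/(10R)$. Then enlarge $C_1$ so that $\epsilon n^{1/4}\ge2$. For every regular record we obtain
$$\Pr_z\Big(\|\Pi H_z\|\le\frac1{10R}\Big)\ge\alpha:=\min\Big\{\frac12,\ \frac{M^{-c_2}}{\mu\rho_\lambda^m}\Big\},\tag{4.15}$$
where $c_2$ is an absolute constant.

We finally turn to the indefinite case. Let $\chi(X)$ be the indicator of acceptance on the form (4.12). In the expectations below, $X$ and $z$ are independent standard Gaussian vectors, and we also average over the random choices of the recurrence. By Lemmas 4.2 and 4.6 and a translation of $X$,
$$\delta\ge0.9\,\mathbb E\big[\chi(X+H_z)\,1_{\{\|X\|\le4R\}}\big]=0.9\,\mathbb E\big[\chi(X)\,e^{H_z\cdot X-\|H_z\|^2/2}\,1_{\{\|X-H_z\|\le4R\}}\big].$$
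Condition on $z$ and on the record, and undo the translation in $\ker\Pi$. The last expectation becomes
$$\mathbb E\Big[\chi\;e^{\Pi H_z\cdot\Pi X-\|\Pi H_z\|^2/2}\;\Pr_{X'}\big(\|\Pi X-\Pi H_z+X'\|\le4R\big)\Big],$$
where $X'$ is standard Gaussian in $\ker\Pi$.

If the record is regular and $\|\Pi H_z\|\le1/(10R)$, the exponential is at least $0.9$ and the inner probability is at least $0.99$. Since $z$ is independent of the record, (4.15) yields
$$\delta\ge0.9\cdot0.35\cdot0.9\cdot0.99\;\alpha\ge\alpha/4.$$
As $\delta\le1/10$, the value $\alpha=1/2$ is excluded. Hence $\rho_\lambda^m\ge M^{-c_2}/(4\delta\mu)$. Since $\rho_\lambda^m\le196\rho_\lambda^t$, this is the second inequality in (4.1). □

## 5 Conclusions

We have studied how much of the work for Newton's equation can be shared with the search for negative curvature. In high dimension and for residuals $\eta\le n^{-1/2}$, a method which must notice every negative eigenvalue pays about $\ln(n^{1/4}/\delta)/\ln\rho_0$ additional products on positive definite Hessians, and this number suffices. So the absence of additional products in [7] cannot be combined with that guarantee in an optimally truncated run, whatever the storage. If eigenvalues above $-\eta\sqrt n/\delta$ may be ignored, the surcharge vanishes up to the remainder in Theorem 2.1.

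Some questions remain open. We have not matched the lower bound for $n^{-1/2}<\eta<1$, nor for $\eta<\lambda<\eta\sqrt n$ when $\delta>n^{-1/2}$. The remainder can hide the term $\frac14\ln n$ when $\kappa$ is a power of $n$. Finally, the methods of Table 2 require bounds on the spectrum, and we have not examined them in floating point arithmetic.

## References

1. Bakshi, A., Narayanan, S.: Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191 (2023)
2. Bubeck, S., Ding, J., Eldan, R., Rácz, M.Z.: Testing for high-dimensional geometry in random graphs. Random Struct. Algorithms **49**, 503–532 (2016)
3. Carmon, Y., Duchi, J.C.: Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. arXiv:1806.09222 (2018)
4. Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S.: Query lower bounds for log-concave sampling. In: Proceedings of FOCS (2023)
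5. Dragomir, R.-A., Jiang, X., Sun, B., Boumal, N.: A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494 (2026)
6. Fasano, G., Piermarini, C., Roma, M.: Exploiting effective negative curvature directions via SYMMBK algorithm, in Newton–Krylov methods. Comput. Optim. Appl. (2025). DOI 10.1007/s10589-025-00650-7
7. Fasano, G., Roma, M.: Iterative computation of negative curvature directions in large scale optimization. Comput. Optim. Appl. **38**, 81–104 (2007)
8. Gould, N.I.M., Lucidi, S., Roma, M., Toint, P.L.: Exploiting negative curvature directions in linesearch methods for unconstrained optimization. Optim. Methods Softw. **14**, 75–98 (2000)
9. Jiang, T., Li, D.: Approximation of rectangular beta-Laguerre ensembles and large deviations. J. Theor. Probab. **28**, 804–847 (2015)
10. Kuczyński, J., Woźniakowski, H.: Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM J. Matrix Anal. Appl. **13**, 1094–1122 (1992)
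11. Liu, Y., Roosta, F.: MINRES: from negative curvature detection to monotonicity properties. arXiv:2206.05732 (2022)
12. Lucidi, S., Rochetich, F., Roma, M.: Curvilinear stabilization techniques for truncated Newton methods in large scale unconstrained optimization. SIAM J. Optim. **8**, 916–939 (1998)
13. Moré, J., Sorensen, D.: On the use of directions of negative curvature in a modified Newton method. Math. Program. **16**, 1–20 (1979)
14. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complex. **8**, 153–175 (1992)
15. Potapov, V.P.: The multiplicative structure of J-contractive matrix functions. Trudy Moskov. Mat. Obshch. **4**, 125–236 (1955)
16. Royer, C.W., O'Neill, M., Wright, S.J.: A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. Math. Program. **180**, 451–488 (2020)
17. Simchowitz, M.: On the randomized complexity of minimizing a convex quadratic function. arXiv preprint (2018)
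18. Simchowitz, M., El Alaoui, A., Recht, B.: Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In: Proceedings of STOC (2018)
19. Zeng, H., Liu, Y., Ouyang, W., Milzarek, A.: A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection. arXiv:2601.01575 (2026)
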